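\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\Es}{E^\star}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\Mad}{M_{\mathrm{ad}}}
\newcommand{\Mob}{M_{\mathrm{ob}}}

\title{Sublogarithmic Audits for Perfect Recall:\\[4pt]
Optimal Worst-Case Rates for Auditing and Self-Directed Apple Tasting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
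A learner must label a corpus of $N$ items, whose labels follow an unknown member of a known concept class, and it pays only for inspecting items that turn out to be negative. This is the realisable auditing problem of Sabato, Sarwate and Srebro. If the centred star number of the class is infinite, the cost is $N$. If it is finite, the best known general bound is $O(\log N)$, and the corresponding regime of self-directed apple tasting has been located only between $\omega(1)$ and $O(\log N)$. We determine the worst-case rate in both problems, and it is not logarithmic. We first show that every class with finite centred star number has a deterministic audit of cost $O(\log N/\log\log N)$, and an always-correct randomised audit of expected cost $O(\sqrt{\log N})$. We then construct a class on which both rates are optimal. The worst-case apple-tasting mistake bound in this regime is therefore $\Theta(\log N/\log\log N)$ against an adaptive adversary and $\Theta(\sqrt{\log N})$ against a fixed target. The lower end $\omega(1)$ cannot be raised, since arbitrarily slow unbounded rates occur. As a consequence, we also obtain the worst-case growth rate of the self-directed mistake bound for intersection-closed classes of bounded VC dimension.
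\end{abstract}

\section{Introduction}
\label{sec:intro}

In many review tasks, the price of examining an item depends on what the examination finds. A positive item had to be examined in any case, so the effort is not wasted. A negative item is examined only because the reviewer could not rule it out. The natural measure of a review strategy is then the number of negative items it examines before it has found, with certainty, every positive one.

Sabato, Sarwate and Srebro~\cite{SSS13} formalised this problem under the name \emph{auditing}. They observed that the counting bound of ordinary active learning does not apply to it. Locating a threshold among $N$ points takes about $\log N$ labels, but a sweep from the positive end meets only one negative. They obtained constant bounds for thresholds and rectangles, and asked what guarantees an improvement over active learning more generally.

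For general classes, the known bounds fall back on counting. Each negative label removes a constant fraction of the remaining hypotheses, which gives a cost of $O(\log N)$ whenever the centred star number of the class is finite. This is the bound in the recent classification of self-directed apple tasting by Devale, Phillips and Ramaswami~\cite{DPR26}. Three of their four regimes have rates $\Theta(1)$, $\widetilde\Theta(\sqrt N)$ and $\Theta(N)$. The remaining one is given as $O(\log N)\cap\omega(1)$. We show that no class in that regime has logarithmic rate, and we find the correct upper limit.

Section~\ref{sec:setup} defines the models, and Section~\ref{sec:tools} develops the two operations from which our audits are built. Sections~\ref{sec:det} and~\ref{sec:rand} prove the upper bounds. Section~\ref{sec:lower} proves the matching lower bounds, and Section~\ref{sec:example} illustrates the main step on four items.

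\subsection{Motivating examples}

\paragraph{Investigating transactions.}
An investigator must identify every fraudulent transaction in a ledger~\cite{SSS13}. Opening a fraudulent case is useful work, whereas opening an honest one costs time and goodwill. The investigator chooses the order of the cases and may stop once all remaining transactions can be inferred to be honest. The auditing cost is the number of honest customers investigated.

\paragraph{Screening with one-sided feedback.}
An employer works through a pool of applications and learns whether a candidate is suitable only by interviewing them~\cite{DPR26}. Interviewing an unsuitable candidate and rejecting a suitable one each count as a mistake. This is self-directed apple tasting. An audit is a strategy that makes no mistakes of the second kind.

\subsection{Contributions}

Write $s$ for the centred star number (Definition~\ref{def:star}). Throughout, $\log$ is to base two, and $o(1)$ refers to $N\to\infty$ with $s$ fixed. Our main results are the following.
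\begin{enumerate}[leftmargin=2em]
\item \textbf{Deterministic rate:}
Every class with $s<\infty$ has a deterministic audit of cost $(8s^2+o(1))\log N/\log\log N$ (Theorem~\ref{thm:det}). For a class with $s\le 6$, an adaptive adversary forces $(\frac12-o(1))\log N/\log\log N$ expected mistakes, even from a randomised learner that sees every label (Theorem~\ref{thm:detlower}).

\item \textbf{Randomised rate:}
Every class with $s<\infty$ has an always-correct randomised audit of expected cost at most $21s^2\lceil\sqrt{\log(N+1)}\,\rceil$ on every target (Theorem~\ref{thm:rand}). For a class with $s\le22$, expected cost $\Omega(\sqrt{\log N})$ is necessary, even for audits that may err with probability $1/3$, and the same bound holds for apple-tasting mistakes (Theorem~\ref{thm:randlower}).
\end{enumerate}
Two further results follow from the same constructions.
\begin{enumerate}[leftmargin=2em,resume]
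\item The worst-case self-directed mistake bound of intersection-closed classes of VC dimension at most $d$ is $\Theta(\log N/\log\log N)$, for every fixed $d\ge6$ (Corollary~\ref{cor:sd}).
\item Unbounded rates can grow arbitrarily slowly, so $\omega(1)$ is the best lower bound that holds throughout the regime (Theorem~\ref{thm:slow}).
\end{enumerate}

\subsection{Relation to existing work}

Our excluded-pool terminology comes from the analysis of coverage audits by Anthony and Salehzadeh Nobari~\cite{AS26}. They show that a candidate set can be certified only by inspecting the pool it excludes. They prove that this is expensive by coupling a zero-miss labelling with one in which misses have been planted at random. Their lower bound concerns one fixed candidate set, with unrestricted labels that all cost the same. Both ideas have counterparts in our problem. For the upper bounds, we treat each hypothesis as a candidate set for the \emph{negative} items. An exhaustive zero-miss audit of its excluded pool is then free, and we show that misses in nested audits can occur at most $s$ times in succession. For the randomised lower bound, we apply a coupling of the same kind repeatedly along a tree, so that each planted labelling serves as the zero-miss labelling of the next stage.

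The closest results are those of~\cite{SSS13} and~\cite{DPR26}. For general classes, the former gives a greedy audit whose cost is within a factor logarithmic in the number of labellings of the optimum. The latter combines apple tasting~\cite{HLL00} with self-directed learning~\cite{GS94}. It proves a mistake bound of $O(s\log N)$, and shows that for $s<\infty$ the number of mistakes is bounded exactly when the self-directed dimension of~\cite{DH24} is finite. We know of no earlier $o(\log N)$ bound for all classes with $s<\infty$, deterministic or randomised. The star number is due to Hanneke and Yang~\cite{HY15}, and its centred version to Hanneke~\cite{Han24}.

Ben-David and Eiron~\cite{BE98} showed that self-directed complexity is not controlled by VC dimension. Kuhlmann~\cite{Kuh99} showed that it is unbounded even for intersection-closed classes of fixed VC dimension, and~\cite{DPR26} adapts his recursive construction to show that the regime studied here is non-empty. Our hard classes are also recursive and are in the same spirit. The additional difficulty is to keep the corpus small while the star number stays bounded.

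Several tools are standard. Closures and their small generating sets come from the study of intersection-closed classes~\cite{Nat87,HSW90}. We use the $\varepsilon$-net theorem~\cite{HW87,BEHW89}. The exchangeability step in Theorem~\ref{thm:rand} is the backwards analysis used in randomised linear programming~\cite{Sei91,Cla95,GW01}.

\section{Problem setup}
\label{sec:setup}

\subsection{Finite-corpus model}

Let $\cH$ be a non-empty class of functions $\mathcal X\to\{0,1\}$. A corpus $\mathcal X_N$ consists of at most $N$ items from $\mathcal X$, where $N\ge2$. Repetitions are allowed, and copies count as distinct items. We identify each concept with its \emph{negative set}, and write
\[
\cE:=\bigl\{\{x\in\mathcal X_N:h(x)=0\}:h\in\cH\bigr\}.
\]
The family $\cE$ is known. The target $\Es\in\cE$ is unknown. Items in $\Es$ are negative and all other items are positive.

\begin{definition}[Centred star number]
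\label{def:star}
A \emph{star} of size $m$ consists of items $x_1,\ldots,x_m$ and negative sets $E_0,\ldots,E_m$ of concepts in $\cH$, such that the \emph{centre} $E_0$ contains every $x_j$, and for $i\ge 1$ the \emph{witness} $E_i$ contains $x_j$ exactly when $j\ne i$. The centred star number $s(\cH)$ is the supremum of the sizes of stars.
\end{definition}

This is the $\emptyset$-centred star number of~\cite{Han24,DPR26}. In Sections~\ref{sec:tools} to~\ref{sec:rand}, $s\ge1$ is an integer with $s(\cH)\le s$. Every shattered set carries a star, so the VC dimension is at most $s$. Sauer's lemma~\cite{Sau72} then gives
\begin{equation}
\label{eq:sauer}
\log|\cE|\le L:=s\log(N+1).
\end{equation}

\subsection{Audit model}

An \emph{audit} inspects distinct items one at a time, choosing each in the light of the labels already seen, and then reports a set. It is \emph{correct} if it reports $\Es$. Its \emph{cost} is the number of negative items inspected. Let $D(\cH,N)$ be the least worst-case cost of a correct deterministic audit, maximised over corpora. Let $R(\cH,N)$ be the corresponding quantity for always-correct randomised audits, with cost replaced by expected cost on the worst fixed target.

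In \emph{self-directed apple tasting}, a possibly randomised learner repeatedly selects a new item and predicts its label, until the corpus is exhausted. It sees the true label only after predicting $1$. Let $\Mad(\cH,N)$ be the minimax expected number of mistakes on the worst corpus against an adaptive adversary. Such an adversary assigns each label when the item is selected, possibly at random and without seeing the predictions, subject to consistency with $\cH$. This is the quantity classified in~\cite{DPR26}. Let $\Mob(\cH,N)$ be the same quantity when the target is fixed in advance.

An audit gives a learner, which predicts $1$ on the inspected items and follows the reported set afterwards. Hence
\begin{equation}
\label{eq:compare}
\Mad(\cH,N)\le D(\cH,N),\qquad \Mob(\cH,N)\le R(\cH,N).
\end{equation}
We prove upper bounds for the right-hand sides and lower bounds for the left-hand sides, as summarised below.
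\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\toprule
Quantity & Upper bound, every class with $s(\cH)\le s$ & Lower bound, one such class\\
\midrule
$D$, $\Mad$ & $(8s^2+o(1))\log N/\log\log N$ & $(\frac12-o(1))\log N/\log\log N$ \ ($s=6$)\\
$R$, $\Mob$ & $21s^2\lceil\sqrt{\log(N+1)}\,\rceil$ & $(\frac1{16}-o(1))\sqrt{\log N}$ \ ($s=22$)\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Why the star number must be finite}

The next observation is the case of a single planted item in the coupling of~\cite{AS26}. It appears for rectangles in~\cite{SSS13}.

\begin{proposition}[Infinite star number]
If $s(\cH)=\infty$, then $D(\cH,N)=R(\cH,N)=N$.
\end{proposition}
\begin{proof}
Take the items of a star of size $N$ as the corpus and its centre as the target. A run that does not inspect $x_i$ is also a run under the witness $E_i$, and it cannot be correct under both. An always-correct audit therefore inspects all $N$ items, and all are negative.
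\end{proof}

\section{Excluded-pool audits and thinning scans}
\label{sec:tools}

\subsection{Closures and scans}

For a set $Y$ contained in some member of $\cE$, define
\[
\cl(Y):=\bigcap\{E\in\cE:Y\subseteq E\}.
\]
Closure is monotone, and $Y\subseteq\Es$ implies $\cl(Y)\subseteq\Es$.

\begin{lemma}[Small bases]
\label{lem:basis}
If $Y$ is contained in a member of $\cE$, then there is $A\subseteq Y$ with $|A|\le s$ and $\cl(A)=\cl(Y)$. We call $A$ a \emph{basis} of $Y$.
\end{lemma}
\begin{proof}
Choose a minimal $A\subseteq Y$ that is contained in the same members of $\cE$ as $Y$. By minimality, for each $x\in A$ some member contains $A\setminus\{x\}$ but not $x$. These members are the witnesses of a star on $A$, whose centre is any member containing $Y$.
\end{proof}

A \emph{scan} of an ordered list returns the first negative item in the list, or returns nothing if there is none. It inspects the items in order, reusing any labels already seen. If it reaches an item in the closure of the items returned by earlier scans, it returns that item without inspection. Thus the result of a scan depends only on the list and on $\Es$. A scan costs at most $1$, and it is free unless it returns an item outside that closure.

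\subsection{Excluded-pool audits}

Let $P\subseteq\mathcal X_N$ and $U\in\cE$. Regard $U$ as a candidate set for the negative items of $P$. To \emph{audit $U$ within $P$} is to scan its excluded pool $P\setminus U$, in a fixed order. A returned item is a \emph{miss}. If there is no miss, we learn at no cost that $\Es\cap P\subseteq U$. If there is a miss, we record it in the following structure.

\begin{definition}[Cell]
A \emph{cell of rank $m$} is a set $P=U_1\cap\cdots\cap U_m$, with $U_i\in\cE$, together with items $y_1,\ldots,y_m\in\Es$ such that $y_j\in U_i$ exactly when $j\ne i$. The \emph{root cell} is $\mathcal X_N$, with rank $0$.
\end{definition}

\begin{lemma}[A miss raises the rank]
\label{lem:rank}
Every cell has rank at most $s$. Let $P$ be a cell of rank $m$, and let $U\in\cE$ contain $y_1,\ldots,y_m$. If the audit of $U$ within $P$ finds a miss $y$, then $P\cap U$ is a cell of rank $m+1$, with $y_{m+1}=y$.
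\end{lemma}
\begin{proof}
The items $y_j$ and sets $U_i$ of a cell form a star with centre $\Es$, which gives the first claim. For the second, $y$ lies in $P$ and hence in every $U_i$, while $U$ contains every $y_j$ and omits $y$.
\end{proof}

\subsection{Thinning scans}

To use Lemma~\ref{lem:rank}, we need a few candidate sets that together cover $\Es\cap P$, although each has a miss. The next operation either makes such sets plentiful or eliminates almost all hypotheses.

Fix a total order $\preceq_P$ on $\cE$ along which $|E\cap P|$ is non-decreasing, and add a largest element $\infty$. Comparing cardinalities gives
\begin{equation}
\label{eq:tie}
U\preceq_P\Es\ \text{ and }\ U\text{ has no miss within }P
\quad\Longrightarrow\quad U\cap P=\Es\cap P .
\end{equation}

Let $\lambda\ge2$ be an integer, let $W\subseteq\cE$, and put $k=\lfloor|W|/\lambda\rfloor+1$. For $x\in P$, let $\theta(x)$ be the $k$th smallest member of $W$ containing $x$, or $\infty$ if fewer than $k$ members contain $x$. The \emph{thinning scan of $(P,W)$} scans $P$ in non-increasing order of $\theta(x)$, with ties broken by a fixed rule. If it returns nothing, then $\Es\cap P=\varnothing$. If it returns $z$, define
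\[
\theta:=\theta(z),\qquad
W':=\{E\in W:z\in E,\ E\prec_P\theta\},\qquad
G:=\{E\in W:E\preceq_P\theta\}.
\]

\begin{lemma}[Thinning]
\label{lem:thin}
Suppose that the thinning scan returns an item. Then:
\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item $|W'|\le|W|/\lambda$.
\item If $\Es\in W\setminus W'$, then $\theta\ne\infty$ and $\theta\preceq_P\Es$.
\item If $\theta\ne\infty$, then every $x\in\Es\cap P$ lies in more than $|W|/\lambda$ members of $G$.
\item If $\theta\ne\infty$, then one can choose, without further inspection, at most $K:=40s\lambda^2$ members of $G$ whose union contains $\Es\cap P$.
\end{enumerate}
Parts (i), (iii) and (iv) do not require $\Es\in W$.
\end{lemma}
\begin{proof}
By the definition of $\theta(z)$, we have $|W'|\le k-1$, which proves (i). Since $z\in\Es$, a target in $W\setminus W'$ must fail the condition $\Es\prec_P\theta$, which proves (ii). No negative item precedes $z$ in the scan. Hence every $x\in\Es\cap P$ has $\theta(x)\preceq_P\theta$, and so lies in at least $k$ members of $G$. This proves (iii).

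For (iv), consider the sets $G_x=\{E\in G:x\in E\}$. If they shatter $m+1$ members $E_0,\ldots,E_m$, then for each $i\ge1$ some item lies in all of these members except $E_i$. This is a star, so the system $\{G_x\}$ has VC dimension at most $s+1$. The $\varepsilon$-net theorem~\cite{HW87,BEHW89} states that, for a finite set system of VC dimension at most $d$, with $d\ge1$, some $\lceil(8d/\varepsilon)\log(13/\varepsilon)\rceil$ points meet every set containing more than an $\varepsilon$ fraction of the ground set. Take $\varepsilon=1/\lambda$. The resulting net has size at most $\lceil8(s+1)\lambda\log(13\lambda)\rceil\le K$, and by (iii) it meets $G_x$ for every $x\in\Es\cap P$.
\end{proof}

\begin{remark}[Why the alternative is hidden]
Suppose $\Es\in W$. For a cost of $1$, either the family shrinks by a factor $\lambda$ and still contains the target, or $K$ audits suffice to resolve the cell or to split it into cells of higher rank. We are free to make $\lambda$ large. However, the scan does not reveal which alternative holds, and checking after every scan would cost more than the scan gains. The deterministic audit checks only occasionally. The randomised audit guesses.
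\end{remark}

\section{Deterministic auditing}
\label{sec:det}

\begin{theorem}[Deterministic upper bound]
\label{thm:det}
If $s(\cH)\le s$, then
\[
\Mad(\cH,N)\le D(\cH,N)\le(8s^2+o(1))\frac{\log N}{\log\log N}.
\]
\end{theorem}

\begin{proof}
Fix integers $\lambda\ge2$ and $J\ge1$. The audit maintains a family $V$, initially $\cE$, and a list of pending cells, initially the root. To \emph{close} a cell $P$ is to record $\Es\cap P$ and remove $P$ from the list. While the list is non-empty, the audit takes a pending cell $P$, with items $y_1,\ldots,y_m$, and performs the following round.
\begin{enumerate}[leftmargin=2em]
\item Put $W_0=\{E\in V:y_1,\ldots,y_m\in E\}$. For $j=1,\ldots,J$, perform the thinning scan of $(P,W_{j-1})$, and call its outputs $\theta_j$, $W_j$ and $G_j$. If a scan returns nothing, close $P$ with the empty set and end the round.
\item If every $\theta_j$ is $\infty$, replace $V$ by $W_J$ and end the round.
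\item Otherwise, let $j$ be the last index with $\theta_j\ne\infty$. Choose $\mathcal U\subseteq G_j$ as in Lemma~\ref{lem:thin}(iv), and audit every $U\in\mathcal U$ within $P$. If all these audits find misses, replace $P$ by the cells $P\cap U$, $U\in\mathcal U$, and end the round.
\item Otherwise, take $U\in\mathcal U$ with no miss, and inspect a basis of $U\cap P$. If all its items are negative, close $P$ with $U\cap P$. If not, replace $V$ by $W_J$.
\end{enumerate}
The audit reports the union of the recorded sets.

\textbf{The report is correct.}
The new cells in step 3 are valid by Lemma~\ref{lem:rank}, because $\mathcal U\subseteq W_0$. Together they cover $\Es\cap P$. When step 4 closes a cell, the absence of a miss gives $\Es\cap P\subseteq U\cap P$. The basis lies in $\Es$ and its closure contains $U\cap P$, which gives the reverse inclusion. Thus only negative items are recorded, and every negative item is always either recorded or in a pending cell.

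\textbf{The target remains in $V$.}
Suppose $\Es\in V$ at the start of a round, so that $\Es\in W_0$, and suppose that step 1 is completed with $\Es\notin W_J$. We show that $V$ is not replaced. Let $i$ satisfy $\Es\in W_{i-1}\setminus W_i$. By Lemma~\ref{lem:thin}(ii), $\theta_i\ne\infty$ and $\theta_i\preceq_P\Es$. Hence step 2 does not apply, and the index $j$ in step 3 satisfies $j\ge i$. If $j>i$, then $\theta_j\in W_{j-1}\subseteq W_i$, so $\theta_j\prec_P\theta_i$. In either case,
\[
U\preceq_P\theta_j\preceq_P\theta_i\preceq_P\Es
\qquad\text{for every }U\in\mathcal U .
\]
If step 4 is reached, \eqref{eq:tie} therefore gives $U\cap P=\Es\cap P$. The basis is then entirely negative, and the cell is closed.

\textbf{The cost.}
A round costs at most $J+K+s$. It either removes a cell from the list or divides $|V|$ by at least $\lambda^J$. Ranks are at most $s$ and each cell has at most $K$ successors, so at most $2K^s$ cells are ever created. Since $V$ is never empty, \eqref{eq:sauer} allows at most $L/(J\log\lambda)$ rounds of the second kind. The total cost is at most
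\[
(J+K+s)\left(2K^s+\frac{L}{J\log\lambda}\right).
\]
For large $N$, take $\lambda=\lfloor L^{1/(8s)}\rfloor$ and $J=\lceil\sqrt L\,\rceil$. Then $K\le K^s\le(40s)^sL^{1/4}$, and the bound becomes $(8s+o(1))L/\log L$. Substituting $L=s\log(N+1)$ and using \eqref{eq:compare} completes the proof.
\end{proof}

\section{Randomised auditing}
\label{sec:rand}

The deterministic audit pays for every cell separately, which keeps $\lambda$ below a power of $\log N$. The randomised audit explores the cells by many short independent trials. Its cost is only logarithmic in the number of trials, so $\lambda$ can be much larger.

\subsection{A single trial}

A \emph{trial} starts with the root cell $P$ and with $W=\cE$, and repeats the following step.
\begin{enumerate}[leftmargin=2em]
\item Stop if $W$ is empty. Otherwise perform the thinning scan of $(P,W)$, and stop if it returns nothing.
\item Toss a fair coin. On heads, replace $W$ by $W'$.
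\item On tails, draw $U$ uniformly from $W$ and audit it within $P$. If there is a miss $y$, replace $P$ by $P\cap U$ and $W$ by $\{E\in W:y\in E\}$. If there is none, scan each item of a fixed basis of $U\cap P$ as a one-item list, and stop.
\end{enumerate}
In addition, immediately before every scan of any kind, the trial is abandoned with probability $1/2$, independently of everything else. All members of $W$ contain the misses found in step 3 so far, so Lemma~\ref{lem:rank} shows that $P$ is always a cell. Let $Z\subseteq\Es$ be the set of items returned by the scans of the trial.

\begin{lemma}[Every negative item can be reached]
\label{lem:trial}
Let $r=\lfloor L/\log\lambda\rfloor$. For every $x\in\Es$,
\[
\mathbb P\{x\in\cl(Z)\}\ge\pi:=4^{-r}(8\lambda)^{-(s+1)}2^{-s}.
\]
\end{lemma}
\begin{proof}
Consider a step that begins with $x\in P$ and $\Es\in W$, as the first step does. Its thinning scan, if performed, returns an item, because $x$ is negative. We define a favourable outcome of the step in each of two cases.

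If $\Es\in W'$, the favourable outcome is that the scan is performed and the coin shows heads. It has probability $1/4$. It preserves both conditions and divides $|W|$ by at least $\lambda$.

If $\Es\notin W'$, the favourable outcome is that both scans are performed, the coin shows tails, and $U$ is a member of $G$ containing $x$. By Lemma~\ref{lem:thin}(ii) and (iii), it has probability at least $1/(8\lambda)$, and it implies $U\preceq_P\Es$. If there is a miss, both conditions are preserved and the rank rises. If there is none, \eqref{eq:tie} gives $x\in U\cap P=\Es\cap P$. With probability at least $2^{-s}$, the whole basis is then scanned and added to $Z$, so that $x\in\cl(Z)$.

In a sequence of favourable outcomes, the first case occurs at most $r$ times, since $W$ never grows and always contains $\Es$. The second occurs at most $s+1$ times, by Lemma~\ref{lem:rank}. Every such sequence therefore reaches an audit with no miss. By induction on $a+b$, from any state that allows at most $a$ further steps of the first kind and $b$ of the second, the success probability is at least $4^{-a}(8\lambda)^{-b}2^{-s}$. Taking $a=r$ and $b=s+1$ proves the lemma.
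\end{proof}

\subsection{Repeating the trial}

\begin{theorem}[Randomised upper bound]
\label{thm:rand}
If $s(\cH)\le s$, then
\[
\Mob(\cH,N)\le R(\cH,N)\le21s^2\left\lceil\sqrt{\log(N+1)}\,\right\rceil .
\]
\end{theorem}

\begin{proof}
Run $T=\lceil\pi^{-1}\ln N\rceil$ trials with independent randomness, obtaining $Z_1,\ldots,Z_T$. Then inspect every item outside $\cl(Z_1\cup\cdots\cup Z_T)$ whose label is not yet known. All items in this closure are negative, so the audit always determines $\Es$.

Fix the target. Earlier trials affect the cost of a scan but not its result, so the sets $Z_i$ are i.i.d. By Lemma~\ref{lem:trial}, the final inspection has expected cost at most $N(1-\pi)^T\le1$.

Call trial $i$ \emph{fresh} if $Z_i\not\subseteq\cl(Z_1\cup\cdots\cup Z_{i-1})$. A trial that is not fresh is free. A basis of $Z_1\cup\cdots\cup Z_i$ is contained in the union of at most $s$ of these $i$ sets. Each of the other sets lies in the closure of that basis, and hence in the closure of the union of the remaining $i-1$ sets. By exchangeability,
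\[
\mathbb P\{\text{trial }i\text{ is fresh}\}\le\frac si .
\]
After the first costly scan of a trial, each further scan must survive a new abandonment toss, so the conditional expected number of further scans is at most $1$. Trial $i$ therefore has expected cost at most $2s/i$, and the expected cost of the audit is at most
\[
2s(1+\ln T)+1 .
\]

Put $\kappa=\lceil\sqrt{\log(N+1)}\,\rceil$ and $\lambda=2^\kappa$. Then $r\le s\kappa$, and
\[
\log(1/\pi)\le2s\kappa+(s+1)(\kappa+3)+s\le11s\kappa .
\]
Moreover, $\ln(1+\ln N)\le\ln(1+\kappa^2)\le\kappa$. Hence $\ln T\le11s\kappa\ln2+\kappa\le9s\kappa$, and the expected cost is at most $2s+18s^2\kappa+1\le21s^2\kappa$.
\end{proof}

\begin{remark}[Comparison with active learning]
An infinite class has at least $N+1$ labellings on some corpus of size $N$, as one sees by adding one distinguishing item at a time. When every label is charged, identifying the labelling therefore takes $\Omega(\log N)$ labels, even with randomisation. The improvement found for thresholds in~\cite{SSS13} is thus general. For every infinite class, either the auditing cost is $N$, or it is of smaller order than the label complexity of active learning.
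\end{remark}

\section{Optimality of the two rates}
\label{sec:lower}

\subsection{Marked trees}

All our hard classes have a common form. Fix a depth $\ell$, a finite alphabet $\Sigma$ and a finite set of \emph{colours}. For each level $t\in\{1,\ldots,\ell\}$ and letter $\alpha$, fix a \emph{marked set} $S_t(\alpha)$ of colours. The items are some collection of pairs $(c,w)$, where $c$ is a colour and $w\in\Sigma^\ell$. Write $w_{<t}$ and $w_{\le t}$ for the prefixes of lengths $t-1$ and $t$.

A word $v$ of length at most $\ell$ \emph{hits} the item $(c,w)$ at level $t\le|v|$ if
\[
v_{<t}=w_{<t}\qquad\text{and}\qquad c\in S_t(v_t).
\]
Let $E_v$ be the set of items that $v$ hits at some level. The \emph{level} of an item of $E_v$ is the least such $t$. The \emph{marked-tree class} has the negative sets $E_v$, for all words of length at most $\ell$. Extending a word only adds negative items, and it does not change the levels of those already present.

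\begin{lemma}[Star number of a marked tree]
\label{lem:star}
If every marked set is a singleton, the class has centred star number at most $6$. If any two distinct marked sets, from any levels, share at most two colours, it has centred star number at most $22$.
\end{lemma}
\begin{proof}
Pad all words to length $\ell$ with a new letter whose marked set is empty. This does not change the sets $E_v$. Consider items $x_i=(c_i,w^i)$ and words $v^i$, indexed by a set $I$, such that $x_j\in E_{v^i}$ exactly when $j\ne i$. This property passes to subsets of $I$.

First, no three of the items share a colour. Suppose $c_1=c_2=c_3=c$. For $i=1,2$, let $p_i$ be the prefix of $v^i$ before the first level at which it marks $c$. Then $(c,w)\in E_{v^i}$ exactly when $p_i$ is a prefix of $w$. Both $p_1$ and $p_2$ are prefixes of $w^3$, so we may assume that $p_1$ is a prefix of $p_2$. But $p_2$ is a prefix of $w^1$, and hence $x_1\in E_{v^1}$, a contradiction.

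Next, suppose $|I|\ge2$. The words $v^i$ are distinct. Let $t$ be the first level at which they do not all agree, and number them so that $v^1_t\ne v^2_t$. A hit before level $t$ would be common to all the words, so no $x_i$ is hit before level $t$. Each $x_i$ is hit by some word, so $w^i_{<t}$ is the common prefix. Since $x_i\notin E_{v^i}$, it follows that $c_i\notin S_t(v^i_t)$. For $i\notin\{1,2\}$, choose $j\in\{1,2\}$ with $w^i_t\ne v^j_t$. Then $v^j$ can hit $x_i$ only at level $t$, so $c_i\in S_t(v^j_t)$. We have shown:
\begin{quote}
After two indices are removed, $I$ splits into two parts. The colours of each part lie in one marked set, and that set omits some colour occurring in $I$.
\end{quote}
If marked sets have at most one colour, each part has at most two items, so $|I|\le6$. Under the second hypothesis, apply the statement again to any part of size at least two, whose colours lie in a marked set $S$. The colours of each sub-part lie in $S\cap S'$ for a marked set $S'\ne S$. A sub-part therefore has at most two colours and at most four items. Hence $|I|\le2+2(2+2\cdot4)=22$.
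\end{proof}

To obtain one class for all $N$, we take \emph{disjoint unions} of marked trees, extending each concept by the label $1$ outside its own tree. In a star of size at least two, the items, the centre and the witnesses all belong to one tree. The bounds of Lemma~\ref{lem:star} therefore hold for these unions.

\subsection{Adaptive adversaries}

A \emph{singleton tree} is a marked tree whose colours are its letters, with $S_t(\alpha)=\{\alpha\}$. Call an item $(c,w)$ \emph{open} at a word $u$ if $w$ extends $u$ and $c$ is not a letter of $u$.

\begin{lemma}[Coin-tossing adversary]
\label{lem:adv}
Suppose that a singleton tree has $|\Sigma|\ge3$ and has an open item at every word of length less than $\ell$. On the corpus of all its items, an adaptive adversary forces at least $\ell/2$ expected mistakes, even if the learner sees the true label after every prediction.
\end{lemma}
\begin{proof}
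An item that is not open at $u$ has the same label under $u$ and all its extensions, and it is not open at any of them. Indeed, if $w$ does not extend $u$, the item cannot be hit after level $|u|$. If $w$ extends $u$ and $c$ is a letter of $u$, it is already in $E_u$.

The adversary maintains a word $u$, initially empty. If $|u|=\ell$, or the selected item is not open at $u$, it assigns the label given by $E_u$. Otherwise, for the selected item $(c,w)$, it tosses a fair coin. On heads it appends $c$ to $u$, making the item negative. On tails it appends the first letter outside $\{c,w_{|u|+1}\}$, making the item positive. In both cases the item ceases to be open.

All assigned labels agree with the final $E_u$. While $|u|<\ell$, there is an open item, and it has not yet been selected. Exactly $\ell$ coins are therefore tossed, and each causes a mistake with probability $1/2$.
\end{proof}

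\begin{theorem}[Adaptive lower bound]
\label{thm:detlower}
There is a class $\cH$ with $s(\cH)\le6$ such that
\[
D(\cH,N)\ge\Mad(\cH,N)\ge\left(\frac12-o(1)\right)\frac{\log N}{\log\log N}.
\]
The bound on mistakes also holds with full feedback.
\end{theorem}
\begin{proof}
For $\ell\ge3$, take the singleton tree with $|\Sigma|=\ell$ and with all $\ell^{\ell+1}$ pairs as items. A word of length less than $\ell$ omits some letter, so Lemma~\ref{lem:adv} applies. Let $\cH$ be the disjoint union of these trees. The largest $\ell$ with $\ell^{\ell+1}\le N$ is $(1+o(1))\log N/\log\log N$.
\end{proof}

Self-directed learning~\cite{GS94} is the deterministic version of our prediction game in which every label is revealed. The following corollary gives the growth rate for the separation of~\cite{Kuh99}.

\begin{corollary}[Intersection-closed classes]
\label{cor:sd}
Fix $d\ge6$. The largest self-directed mistake bound of an intersection-closed class of VC dimension at most $d$ on $N$ points is $\Theta(\log N/\log\log N)$.
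\end{corollary}
\begin{proof}
The model is symmetric in the two labels, so we may regard the concepts as negative sets. We use the relation between stars and intersection closures noted in~\cite{DPR26}. In an intersection-closed family, intersecting the centre of a star with its witnesses shatters its items. Thus $s\le d$, and Theorem~\ref{thm:det} gives the upper bound.

For the lower bound, close the negative sets of Theorem~\ref{thm:detlower} under intersections of non-empty subfamilies. If an intersection is the centre or a witness of a star, then so is one of the intersected sets. The star number, and hence the VC dimension, remains at most $6$. The adversary is unchanged.
\end{proof}

\subsection{Fixed targets}

The adversary above places each new negative item where the learner has just looked. A fixed target cannot do this. We need a tree in which, for any order of inspection, the first new negative item is unlikely to have a level far beyond the prefix already known.

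Let $\mathbb F$ be the field with $q=256^\ell$ elements. Identify $\mathbb F$, by any bijection, with the strings of $\ell$ digits in base $256$, and fix distinct $\tau_1,\ldots,\tau_\ell\in\mathbb F$. In the \emph{parabola tree}, both letters and colours are elements of $\mathbb F^2$, and
\[
S_t(a,b):=\{(\xi,\zeta):\zeta=\tau_t\xi^2+a\xi+b\}.
\]
A letter $(a,b)$ \emph{matches} $\xi$ at level $t$ if $a$ and $\xi$ have the same $t$th digit. The items are the pairs $((\xi,\zeta),w)$ such that $w_t$ matches $\xi$ at level $t$ for every $t$. There are at most $q^{2\ell+2}$ items. Distinct polynomials of degree at most two agree at no more than two points, so Lemma~\ref{lem:star} bounds the star number by $22$.

\begin{lemma}[Planted items are found at nearby levels]
\label{lem:plant}
Fix a word $u$ of length $t$, an ordered list of items outside $E_u$, and $j\ge0$ with $t+j+1\le\ell$. Extend $u$ by $j+1$ independent uniform letters to a word $u^+$. The probability that the list meets $E_{u^+}$, and that its first member in $E_{u^+}$ has level $t+j+1$, is at most $2\cdot16^{-j}$.
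\end{lemma}
\begin{proof}
Delete the items whose words do not extend $u$, since they cannot lie in $E_{u^+}\setminus E_u$. Order the remaining colours by first appearance, and call the first $m=16^jq$ of them \emph{early}. If the letter at level $t+1$ marks an early colour, then every listed item of that colour lies in $E_{u^+}$, so the first member in $E_{u^+}$ has an early colour. The event in the statement therefore implies one of the following:
\begin{enumerate}[label=(\alph*),leftmargin=2.5em]
\item an item of an early colour is hit at level $t+j+1$;
\item there are more than $m$ colours, and the letter at level $t+1$ marks no early colour.
\end{enumerate}
For a given colour $(\xi,\zeta)$, event (a) requires the first $j$ new letters to match $\xi$ at their levels, and the last to mark $(\xi,\zeta)$. This has probability $256^{-j}/q$. Hence (a) has probability at most $m\,256^{-j}/q=16^{-j}$.

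A uniform letter marks a given colour with probability $1/q$, and two given distinct colours with probability $1/q^2$ or $0$. If there are $m$ early colours, the number marked thus has mean $m/q$ and variance at most $m/q$. By Chebyshev's inequality, (b) has probability at most $q/m=16^{-j}$.
\end{proof}

\begin{lemma}[Iterated coupling]
\label{lem:couple}
Let the corpus be all items of the parabola tree, and let $\Es=E_v$ with $v$ uniform on $\Sigma^\ell$. For every deterministic audit,
\[
\mathbb P\{\text{the audit is correct and costs less than }\ell/2\}\le2^{1-\ell/2}.
\]
\end{lemma}
\begin{proof}
For a word $u$, let $\Lambda(u)$ list, in order, the positive items that the audit inspects when the target is $E_u$. If $u$ is a prefix of $v$, then $E_u\subseteq E_v$. The runs under $E_u$ and $E_v$ therefore coincide until they inspect the first member of $\Lambda(u)$ in $E_v$. If there is no such member, they coincide throughout.

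Put $t_0=0$. Given $t_{i-1}$, if $\Lambda(v_{\le t_{i-1}})$ meets $E_v$, let $t_i>t_{i-1}$ be the level of its first member in $E_v$. Otherwise stop. This defines $0<t_1<\cdots<t_k\le\ell$, with $k\ge0$. The run under $E_v$ inspects a negative item of each of these levels, so its cost is at least $k$. Its report is the report under $E_{v_{\le t_k}}$. It suffices to bound the probabilities of two events.

\textbf{The event that $t_k=\ell$ and $k<\ell/2$.}
Fix such a sequence of levels. If it occurs, then for each $i$ the event of Lemma~\ref{lem:plant} occurs with $u=v_{\le t_{i-1}}$, list $\Lambda(u)$ and $u^+=v_{\le t_i}$. That event is determined by $v_{\le t_i}$, and its probability given $v_{\le t_{i-1}}$ is at most $2\cdot16^{-(t_i-t_{i-1}-1)}$. The sequence therefore has probability at most
\[
2^k\,16^{-(\ell-k)}\le2^{\ell/2}\,4^{-\ell}.
\]
There are at most $2^\ell$ sequences, so their total probability is at most $2^{-\ell/2}$.

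\textbf{The event that $t_k<\ell$ and the audit is correct.}
Condition on $v_{<\ell}$. On this event, $E_v$ is one of $\ell$ fixed sets, namely the reports under the proper prefixes of $v$. Choose $w\in\Sigma^\ell$ extending $v_{<\ell}$, and let $\xi$ be the field element that $w$ matches at every level. Consider the $q$ items $((\xi,\zeta),w)$, $\zeta\in\mathbb F$. At most one is hit at each level, so $E_v$ contains at most $\ell$ of them. Exactly one is hit at level $\ell$, and it is uniformly distributed. Hence $E_v$ equals any fixed set with probability at most $\ell/q$. The event has probability at most $\ell^2/q\le2^{-\ell/2}$.
\end{proof}

\begin{theorem}[Fixed-target lower bound]
\label{thm:randlower}
There is a class $\cH$ with $s(\cH)\le22$ such that
\[
R(\cH,N)\ge\Mob(\cH,N)\ge\left(\frac1{16}-o(1)\right)\sqrt{\log N}.
\]
The same bound holds for the expected cost of randomised audits that are correct with probability at least $2/3$ on every target.
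\end{theorem}
\begin{proof}
Let $\cH$ be the disjoint union of the parabola trees with $\ell\ge8$. Averaging over the random seed extends Lemma~\ref{lem:couple} to randomised audits. An audit that is correct with probability at least $2/3$ thus costs at least $\ell/2$ with probability at least $2/3-1/8>1/2$ under the random target. For some fixed target, its expected cost is at least $\ell/4$.

For apple tasting, use $\ell$ copies of every item. Given a learner, define an audit that simulates it, obtains the label of an item whenever the learner predicts $1$ on a copy, and reports the set of items not found to be positive. Suppose the learner makes fewer than $\ell/2$ mistakes. Then it predicts $1$ on some copy of every positive item, so the audit is correct and costs less than $\ell/2$. This has probability at most $1/8$. Again, some fixed target gives at least $\ell/4$ expected mistakes.

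The corpus has at most $\ell\,2^{16\ell(\ell+1)}$ items, so we may take $\ell=(\frac14-o(1))\sqrt{\log N}$.
\end{proof}

\begin{remark}[One class attains both rates]
The disjoint union of the classes in Theorems~\ref{thm:detlower} and~\ref{thm:randlower} has star number at most $22$. For this class, $D$ and $\Mad$ are $\Theta(\log N/\log\log N)$, whereas $R$ and $\Mob$ are $\Theta(\sqrt{\log N})$. Randomisation therefore changes the rate of auditing, and adaptivity of the adversary changes the rate of self-directed apple tasting.
\end{remark}

\subsection{Arbitrarily slow rates}

We now turn to the lower end of the regime. We use singleton trees whose difficulty comes from long cycles, so that every small corpus is easy.

\begin{theorem}[No gap above constant cost]
\label{thm:slow}
Let $f:\mathbb N\to[1,\infty)$ be non-decreasing and unbounded. There is a class $\cH$ with $s(\cH)\le6$ such that $\Mad(\cH,N)\to\infty$, even with full feedback, and $D(\cH,N)\le4f(N)$ for every $N$.
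\end{theorem}
\begin{proof}
For each $\ell\ge1$, choose $g=g_\ell\ge3$ with $f(g)\ge\ell$. Take the singleton tree with $\Sigma=\mathbb Z_g^\ell$, and write $\alpha[t]$ for the $t$th coordinate of a letter. Its items are the pairs $(c,w)$ with
\[
c[t]=w_t[t]+1\pmod g,\qquad t=1,\ldots,\ell .
\]
Every $w\in\Sigma^\ell$ determines one item, and its colour is not a letter of $w$. Hence Lemma~\ref{lem:adv} applies, and the disjoint union $\cH$ of these trees has $\Mad(\cH,N)\to\infty$.

For the upper bound, note that if the possible negative sets on some collection of items form a chain, one scan determines the true one. Order the items by the number of sets containing them, smallest first. Every item after the first negative one is then negative.

Scan the whole corpus once. If nothing is returned, we are done. Otherwise, the returned item identifies the tree of the target $E_v$, and all items of other trees are positive. Let this tree have parameters $\ell$ and $g$, and consider only its items.

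\textbf{Large corpora.}
Suppose $N\ge g$. Scan the items of each colour in turn. A scan returns an item $(c,w)$ only if $c$ is a letter of $v$, which holds for at most $\ell$ colours. The negative items of colour $c$ are then those whose words extend $w_{<t}$, for some unknown $t$. These possibilities form a chain, so one more scan resolves the colour. The further cost is at most $2\ell\le2f(N)$.

\textbf{Small corpora.}
Suppose $N<g$. For each $t$, choose a residue $r_t$ that differs from $c[t]$ for every colour $c$ in the corpus. Let $\rho_t(\alpha)\in\{0,\ldots,g-1\}$ be congruent to $\alpha[t]-r_t$. Every item $(c,w)$ of the corpus then satisfies $\rho_t(c)=\rho_t(w_t)+1$ as integers.

Scan the items in non-increasing lexicographic order of $(\rho_1(w_1),\ldots,\rho_\ell(w_\ell))$. Let $(c,w)$ be returned, and let $t$ be its unknown level, so that $v_{\le t}=w_{<t}c$. An item hit after level $t$ would have a word beginning with $w_{<t}c$, and would precede $(c,w)$ in the scan. There is thus no such item, and the target agrees on the corpus with $E_{w_{<t}c}$. Recall that $c$ is not a letter of $w$. As $t$ increases, the sets $E_{w_{<t}c}$ therefore decrease on the items of colour $c$ and increase on all other items. Two more scans resolve these two chains, so the further cost is at most $3$.

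The total cost is at most $1+\max\{2f(N),3\}\le4f(N)$.
\end{proof}

\section{Worked example: the two outcomes of a thinning scan}
\label{sec:example}

Let the corpus be $P=\{1,2,3,4\}$, and let $W$ consist of the six pairs, ordered as
\[
12\prec13\prec14\prec23\prec24\prec34 .
\]
With $\lambda=4$ we have $k=2$, and so $\theta(1)=13$, $\theta(2)=\theta(3)=23$ and $\theta(4)=24$. The thinning scan inspects item $4$ first. If it is negative, then $W'=\{14\}$, and $G$ consists of all pairs except $34$.

\paragraph{The family shrinks.}
If $\Es=14$, the target survives, and one negative label has reduced six hypotheses to one.

\paragraph{The cell splits.}
If $\Es=34$, the scan has the same result, but the target is lost. In return, the candidate sets $13$ and $24$ in $G$ cover the corpus, and both precede the target. Their excluded-pool audits find the misses $4$ and $3$, respectively. The root is replaced by the cells $\{1,3\}$ and $\{2,4\}$, each of rank one.

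\section{Conclusion and future directions}

We have determined the worst-case cost of perfect recall over classes with finite centred star number. It is $\Theta(\log N/\log\log N)$ for deterministic audits and $\Theta(\sqrt{\log N})$ for randomised audits. In the classification of~\cite{DPR26}, the regime $O(\log N)\cap\omega(1)$ becomes $O(\log N/\log\log N)\cap\omega(1)$, and neither end can be improved. The saving comes from a second measure of progress. A scan that fails to eliminate most hypotheses supplies candidate sets with misses, and the star number limits how often misses can be nested.

\paragraph{Dependence on the star number.}
Our bounds are sharp in $N$ for fixed $s$, and we do not claim that the factor $s^2$ is optimal. When $s$ is large relative to $N$, the bound $O(s\log N)$ of~\cite{DPR26} is better. The lower bounds use $s=6$ and $s=22$, and classes with smaller star numbers may have smaller worst-case rates.

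\paragraph{Further directions.}
Theorem~\ref{thm:slow} shows that there is no single rate throughout the regime. It would be useful to have a tractable parameter that gives the rate of an individual class. Our audits also enumerate the labellings of the corpus, of which there may be $(N+1)^s$. We leave open whether the same rates can be achieved efficiently with access only to a consistency oracle.

\begin{thebibliography}{99}

\bibitem{AS26}
M.~Anthony and K.~Salehzadeh Nobari.
Finite-sample coverage audits for high-recall candidate generation: certification and learning-theoretic design.
arXiv:2607.21480, 2026.

\bibitem{BE98}
S.~Ben-David and N.~Eiron.
Self-directed learning and its relation to the VC-dimension and to teacher-directed learning.
\emph{Machine Learning}, 33, 1998.

\bibitem{BEHW89}
A.~Blumer, A.~Ehrenfeucht, D.~Haussler and M.~K. Warmuth.
Learnability and the Vapnik--Chervonenkis dimension.
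\emph{Journal of the ACM}, 36, 1989.

\bibitem{Cla95}
K.~L. Clarkson.
Las Vegas algorithms for linear and integer programming when the dimension is small.
\emph{Journal of the ACM}, 42, 1995.

\bibitem{DPR26}
T.~Devale, R.~Phillips and A.~Ramaswami.
Self-directed apple tasting.
arXiv:2611.06677, 2026.

\bibitem{DH24}
P.~Devulapalli and S.~Hanneke.
The dimension of self-directed learning.
In \emph{Algorithmic Learning Theory}, 2024.

\bibitem{GW01}
B.~G\"artner and E.~Welzl.
A simple sampling lemma: analysis and applications in geometric optimization.
\emph{Discrete \& Computational Geometry}, 25, 2001.

\bibitem{GS94}
S.~A. Goldman and R.~H. Sloan.
The power of self-directed learning.
\emph{Machine Learning}, 14, 1994.

\bibitem{Han24}
S.~Hanneke.
The star number and eluder dimension: elementary observations about the dimensions of disagreement.
In \emph{Conference on Learning Theory}, 2024.

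\bibitem{HY15}
S.~Hanneke and L.~Yang.
Minimax analysis of active learning.
\emph{Journal of Machine Learning Research}, 16, 2015.

\bibitem{HW87}
D.~Haussler and E.~Welzl.
$\varepsilon$-nets and simplex range queries.
\emph{Discrete \& Computational Geometry}, 2, 1987.

\bibitem{HLL00}
D.~P. Helmbold, N.~Littlestone and P.~M. Long.
Apple tasting.
\emph{Information and Computation}, 161, 2000.

\bibitem{HSW90}
D.~Helmbold, R.~Sloan and M.~K. Warmuth.
Learning nested differences of intersection-closed concept classes.
\emph{Machine Learning}, 5, 1990.

\bibitem{Kuh99}
C.~Kuhlmann.
On teaching and learning intersection-closed concept classes.
In \emph{EuroCOLT}, Lecture Notes in Computer Science 1572, 1999.

\bibitem{Nat87}
B.~K. Natarajan.
On learning Boolean functions.
In \emph{ACM Symposium on Theory of Computing}, 1987.

\bibitem{SSS13}
S.~Sabato, A.~D. Sarwate and N.~Srebro.
Auditing: active learning with outcome-dependent query costs.
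In \emph{Advances in Neural Information Processing Systems}, 2013. arXiv:1306.2347.

\bibitem{Sau72}
N.~Sauer.
On the density of families of sets.
\emph{Journal of Combinatorial Theory, Series A}, 13, 1972.

\bibitem{Sei91}
R.~Seidel.
Small-dimensional linear programming and convex hulls made easy.
\emph{Discrete \& Computational Geometry}, 6, 1991.

\end{thebibliography}

\end{document}
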